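# Hierarchical Dual Averaging Beyond Boxes: The Mesh of Equal-Volume Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical dual averaging explores a convex body $K\subset\mathbb R^d$ by halving the volume of every cell, one coordinate after another. Its analysis assumes that the resulting $m$ cells have diameter $O(m^{-1/d})$. We ask for which bodies this is true, and what happens for the others. It is true only for axis-parallel boxes. On the Euclidean ball, the largest diameter has exact order $m^{-1/d}(\log m)^{1+1/2+\dots+1/(d-1)}$. In the plane the loss is always polylogarithmic, but from dimension three onwards it can be polynomial, and the worst exponent over convex bodies is of order $1/d^2$ instead of $1/d$. As a consequence, we determine the exact regret of hierarchical exponential weights on the ball, and we exhibit domains on which it misses the min-max exponent against a constant, concave payoff.

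## 1. Introduction

In zeroth-order online optimization, a learner repeatedly selects a point of a convex body $K\subset\mathbb R^d$ and observes only the payoff at that point. For Lipschitz payoffs, the min-max regret is $T^{(d+1)/(d+2)}$ up to logarithmic factors, and the methods that attain it rely on covers of $K$ by small cells [2–4].

The hierarchical dual averaging method of Héliou, Martin, Mertikopoulos and Rahier [1] builds these covers as follows:

1. The first cover has the single cell $K$.
2. At a splitting event, each cell is cut into two parts of equal volume by a hyperplane orthogonal to a coordinate axis.
3. Successive events use the axes in cyclic order.

This is the median $k$-d tree [5] of the uniform measure on $K$. Assumption 2 of [1] requires that

$$\text{all cells of the cover with } m \text{ cells have diameter } O(m^{-1/d}).\tag{A}$$

The assumption is verified in [1] for boxes, with the remark that it can be bypassed by enclosing $K$ in a box and giving up equal volumes. Which other bodies satisfy it is not discussed.

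Existing results make (A) look harmless. Every convex body has equal-volume partitions of diameter $O(m^{-1/d})$, by Gigante and Leopardi [6]. Cyclic median trees also shrink cells quickly on average, as shown by Verma, Kpotufe and Dasgupta [7]. The closest result we know, due to Bazzani and Dasgupta [8], gives the rate $m^{-1/d}$ for the expected diameter of the cell of a random query, under any absolutely continuous distribution on the cube. An adversary, however, can place the optimum in the worst cell.

**Our contributions.** Write $H_k=1+\frac12+\dots+\frac1k$. We obtain the following rates for the largest cell diameter.

| Domain | Largest diameter |
|---|---|
| any body other than an axis-parallel box | $\Omega(m^{-1/d}\sqrt{\log m})$ |
| $\ell_1$ ball | $\Theta(m^{-1/d}(\log m)^{H_d-1})$ |
| $\ell_p$ ball, $1<p<\infty$ | $\Theta(m^{-1/d}(\log m)^{H_{d-1}})$ |
| any planar body | $O(m^{-1/2}(\log m)^{3/2})$ |
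| some body in each dimension $d\ge3$ | $\Omega(m^{-(1-\delta)/d})$, with $\delta>0$ |
| worst body in dimension $d$ | $m^{-\Theta(1/d^2)}$ |

Two mechanisms are responsible. A slanted boundary displaces the medians, which makes the shape of a cell drift slowly (Section 3). In three or more dimensions, this drift can be made to repeat at every scale, so that a cell is an anisotropic copy of the whole body (Section 4).

Lobel, Paes Leme and Vladu [9] found a related quadratic dependence on $d$ for centroid cuts. Their cutting directions are chosen by an adversary, whereas here both the directions and the body are fixed.

## 2. Setup and preliminaries

### 2.1. The model

Throughout, $K$ is compact and convex with nonempty interior, $d\ge2$, and $\|\cdot\|$ is the sup norm. We write $|C|$ for the volume of a set and $w_j(C)$ for its width along the $j$-th axis. A *box* always has axis-parallel sides. Cells are taken closed, and each is the intersection of $K$ with its own bounding box.

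A cut produces a *lower* and an *upper* half. A *sweep* consists of $d$ cuts, one per axis. A *branch* is obtained by keeping one half at each cut. Splitting commutes with translations, coordinate reflections and diagonal scalings.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $K$, but not on the depth or the branch.

### 2.2. Mesh and resolution

For $m$ a power of two, let $\mathcal P_m$ be the cover with $m$ cells. Its *mesh* and *resolution* are

$$D_K(m)=\max_{S\in\mathcal P_m}\operatorname{diam}S,\qquad \rho_K(m)=\max_{x\in K}\min_{S\in\mathcal P_m}\frac1{|S|}\int_S\|y-x\|\,dy .$$

We have $m^{-1/d}\lesssim\rho_K(m)\le D_K(m)$. Both quantities are nonincreasing in $m$, so it suffices to study complete sweeps. Lower bounds on $\rho_K$ are the stronger ones, since they show that the neighbors of a long cell cannot replace it.

**Lemma 1.** *Let $C'$ be a half of a convex body $C$, cut in direction $j$. Then $w_j(C')\le2^{-1/d}w_j(C)$, and $w_i(C')\ge w_i(C)/(2d)$ for every $i$. Moreover, the mean distance from any point to a uniform point of $C$ is at least $w_i(C)/(4d)$.*

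*Proof.* Shrink $C$ by the factor $2^{-1/d}$ about a point where $x_j$ is extreme. The copy has half the volume, which gives the first claim. The convex hull of a section $\{x_i=s\}$ and two extreme points in direction $i$ lies in $C$. Hence the density of $x_i$ is at most $d/w_i(C)$, which gives the other claims. ∎

In particular, $D_K(m)\lesssim m^{-1/d^2}$ for every $K$.

## 3. Splitting near a slanted boundary

### 3.1. Corner cells

**Definition 1.** A cell $C$ with bounding box $B=\prod_j[l_j,l_j+w_j]$ is a *corner cell* if $C=\{x\in B:G(x)\le0\}$, where $G$ is convex, Lipschitz and strictly increasing in each coordinate. Its *slack* is $b=-G(l)>0$. Coordinate $j$ is *free* if $G(l+w_je_j)=0$.

Thus the width of a free coordinate is limited by the boundary of $K$. Let $0\le\nu_j^-\le\partial_jG\le\nu_j^+$ almost everywhere on $B$.

**Lemma 2.** *A corner cell has the following properties.*

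*(a) $\prod_jw_j/d!\le|C|\le\prod_jw_j$. Also $\nu_j^-w_j\le b$, and $b\le\nu_j^+w_j$ if $j$ is free.*

*(b) A cut in direction $j$ gives lower and upper halves of widths $(1-\delta)w_j/2$ and $(1+\delta)w_j/2$, with $0\le\delta\le d\nu_j^+w_j/b$. If some $i\ne j$ is free, then $\delta\ge\nu_j^-w_j/(4\nu_i^+w_i)$.*

*(c) The lower half has the same $l$, the same $b$ and the same widths $w_i$ for $i\ne j$. In the upper half, the slack is at least $b/2$, free coordinates stay free, and each $i\ne j$ either keeps its width or is free.*

### 3.2. Stretching a cell

After $t$ sweeps, and given weights $\nu_j>0$, put

$$\omega_j=2^tw_j,\qquad\beta=2^tb,\qquad a_j=1/(\nu_j\omega_j).$$

Lemma 2(a) gives $\prod_j\omega_j\asymp1$. We call a corner cell *$\nu$-regular* if $\nu_j^\pm\asymp\nu_j$ for all $j$. Its descendants are then $\nu$-regular too.

**Proposition 1.** *Let $C$ be a $\nu$-regular corner cell at the end of a sweep.*

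*(a) If $C$ is not a box, keeping upper halves eventually makes all coordinates free.*

*(b) If all coordinates are free and $n$ is large, some descendant $(d-1)n+1$ sweeps below $C$ is a box with*
$$\omega_1\gtrsim n^{H_d-1}(\nu_1\cdots\nu_d)^{1/d}/\nu_1 .$$

The constants in (b) do not depend on $\nu$ or on the depth of $C$. The proof compresses the coordinates one at a time. When $r$ of them are free, compressing one gains a factor $n^{1/r}$ for the others.

The next lemma shows that no branch does better. Its recursion resembles Wilkinson's bound for complete pivoting [10].

**Lemma 3.** *Let $a(0),\dots,a(n)\in(0,\infty)^d$, with $n\ge1$, and put $\mu(t)=\min_ja_j(t)$. Suppose that, for some $\Lambda\ge1$, the product $\prod_ja_j(t)$ varies by a factor at most $\Lambda$, and*
$$|a_j(t+1)-a_j(t)|\le\Lambda\min\{\mu(t),\mu(t+1)\}.$$
*Then, with constants depending only on $d$ and $\Lambda$,*
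$$\mu(0)\lesssim n^{H_d-1}\mu(n),\qquad a_j(0)\lesssim n^{H_{d-1}}a_j(n)\quad\text{for all }j.$$

These statements are proved in Appendix A.

## 4. Self-affine branches

Consider a body bounded by $x+y+\varepsilon z_+^p\le0$, with $p$ close to $1$. Keeping the upper half in $z$ stretches the cell in that direction, and keeping the lower half compresses it. Both effects are proportional to the amount of slanted boundary in the $(x,y)$-section. By making this amount small just before the compression, we obtain a net gain. The exponent $p$ can then be chosen so that the gain repeats forever.

**Proposition 2.** *There are absolute constants $N\in\mathbb N$ and $\kappa,C_0>0$ with the following properties.*

*(a) There are a convex body $K\subset\mathbb R^3$ and a diagonal affine map $\Phi$, with factors*
$$2^{-(1+\kappa)N},\quad2^{-(1+\kappa)N},\quad2^{-(1-2\kappa)N},$$
*such that $\Phi(K)$ is a cell after $N$ sweeps. For some $x^*\in K$ and $c>0$, each $\Phi^j(K)$ contains all points of $K$ within distance $c\,2^{-(1+\kappa)jN}$ of $x^*$.*

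*(b) For every large $M$, there are a convex body $K\subset\mathbb R^{3M+1}$ and a positive diagonal affine map $\Phi$, with last factor at least $1-C_0/M$, such that $\Phi(K)$ is a cell after $N$ sweeps.*

Part (b) couples $M$ copies of the three-dimensional construction to one shared coordinate. The proof is in Appendix D.

## 5. Analysis and results

**The mesh.** A boundary point is *smooth* if it has a unique supporting hyperplane. Let $k(K)$ be the largest number of nonzero coordinates of a normal at a smooth point.

**Theorem 1.** *Every convex body satisfies*
$$\rho_K(m)\gtrsim m^{-1/d}(\log m)^{H_{k(K)}-1}.$$
*Consequently, (A) holds if and only if $K$ is an axis-parallel box.*

**Theorem 2.** *On the unit ball of $\ell_p^d$,*
$$D_K(m)\asymp\rho_K(m)\asymp m^{-1/d}(\log m)^\gamma,\qquad\gamma=\begin{cases}H_d-1,&p=1,\\H_{d-1},&1<p<\infty.\end{cases}$$

The product of an $\ell_1^k$ ball and a cube therefore shows that Theorem 1 is sharp for every value of $k(K)$.

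**Theorem 3.** *Every planar convex body satisfies $D_K(m)\lesssim m^{-1/2}(\log m)^{3/2}$.*

**Theorem 4.** *There are absolute constants $\delta,C>0$ such that, for every $d\ge3$:*

*(a) some convex body in $\mathbb R^d$ satisfies $\rho_K(m)\gtrsim m^{-(1-\delta)/d}$;*

*(b) some convex body in $\mathbb R^d$ satisfies $D_K(m)\gtrsim m^{-C/d^2}$.*

By Lemma 1, the exponent in (b) is optimal up to the constant $C$. Theorems 1 and 2 are proved in Appendix B, Theorem 3 in Appendix C, and Theorem 4 in Appendix D.

**Static regret.** Consider hierarchical exponential weights (HEW) with the tuning of [1, Corollary 1]. At stage $t$, it uses $m_t=2^{\lfloor\frac d{d+2}\log_2t\rfloor}$ cells and the learning rate $\eta_t=t^{-(d+1)/(d+2)}$. It draws $x_t$ from the distribution $X_t$ with density proportional to $\exp(-\eta_t\sum_{s<t}\hat\ell_s)$, where

$$\hat\ell_s=\frac{1-u_s(x_s)}{X_s(S_s)}\mathbf 1_{S_s}$$

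and $S_s\in\mathcal P_{m_s}$ is the sampled cell. Let $\operatorname{Reg}_K(T)$ be the supremum of $\sum_{t\le T}\mathbb E[u_t(x)-u_t(x_t)]$ over $x\in K$ and over fixed sequences of $1$-Lipschitz payoffs $u_t\colon K\to[0,1]$.

**Corollary 1.** *With this tuning:*

*(a) on the Euclidean ball, $\operatorname{Reg}_K(T)\asymp T^{\frac{d+1}{d+2}}(\log T)^{H_{d-1}}$;*

*(b) on every planar body, $\operatorname{Reg}_K(T)\lesssim T^{3/4}(\log T)^{3/2}$;*

*(c) on the bodies of Theorem 4(a), $\operatorname{Reg}_K(T)\gtrsim T^{\frac{d+1+\delta}{d+2}}$.*

*The lower bounds are witnessed by a concave payoff that is constant in time. They hold for every policy whose sampling densities are constant on the cells of $\mathcal P_{m_t}$.*

The proof is in Appendix E. No change of regularizer, estimator or learning rate can thus remove the loss under this splitting schedule.

**Remark.** These results do not contradict [1], whose theorems assume (A). They show that, outside boxes, that analysis needs the alternative mesh mentioned there or a weaker assumption. We do not claim that the power $3/2$ in Theorem 3 is optimal (the disk shows that it is at least $1$), and we have not computed $\delta$ or $C$.

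## Appendix A. Corner cells and their properties

**Proof of Lemma 2.** (a) The cell is closed under decreasing coordinates within $B$. It therefore contains $l$, the points $l+w_je_j$, and their convex hull. The bounds on $b$ follow by comparing $G(l)$ with $G(l+w_je_j)$.

(b) Let $f(s)$ be the volume of the section $x_j=l_j+s$. This function is nonincreasing, so $\delta\ge0$.

Put $\theta=1-\nu_j^+w_j/b$. If $\theta>0$ and $x$ lies in the section $s=0$, convexity gives
$$G(l+\theta(x-l)+w_je_j)\le-(1-\theta)b+\nu_j^+w_j=0.$$
Thus $f(w_j)\ge\theta_+^{d-1}f(0)$. Since $(1-\delta)w_jf(0)\ge|C|\ge w_jf(w_j)$, the upper bound on $\delta$ follows.

If $i$ is free, every nonempty fiber in direction $i$ ends on $\{G=0\}$. Increasing $x_j$ by $w_j/2$ either empties the fiber or shortens it by at least $\epsilon w_i$, where $\epsilon=\nu_j^-w_j/(2\nu_i^+w_i)\le1/2$. Hence $f(s+w_j/2)\le(1-\epsilon)f(s)$, and $[0,w_j/2]$ carries at least a fraction $1/(2-\epsilon)$ of the mass. The distribution function is concave, so $\delta\ge\epsilon/2$.

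(c) The claims about the lower half are immediate. The upper half has corner $l'=l+se_j$ with $s\le w_j/2$, so $G(l')\le-b/2$ by convexity. Its width in direction $i\ne j$ is the largest $s'\le w_i$ with $G(l'+s'e_i)\le0$. Equality holds in this constraint if $s'<w_i$ or if $i$ was free. The point $l+w_je_j$ is retained, so $j$ also stays free if it was. ∎

**Proof of Proposition 1.** Free coordinates have $a_j\asymp1/\beta$. Hence, if all coordinates in a set $F$ are free,
$$\beta^{|F|}\asymp\nu_1\cdots\nu_d\prod_{j\notin F}a_j.\tag{1}$$

Suppose that a coordinate other than $j$ is free throughout a sweep. Widths and slack change by bounded factors during the sweep, so the cut in direction $j$ has $\delta\gtrsim1/(a_j\beta)$. Keeping its lower half gives
$$a_j(t+1)\ge a_j(t)+c/\beta(t).\tag{2}$$
If we keep upper halves in all directions and $j$ is not free at the end, then only its own cut has changed $w_j$, and
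$$a_j(t+1)\le a_j(t)-c/\beta(t).\tag{3}$$

(a) If no coordinate ever became free, the upper corner of the bounding box would stay fixed. The cells would shrink to this corner, so it would lie in $C$, and $C$ would be a box.

The set of free coordinates thus eventually equals some nonempty $F$. For $j\notin F$, the numbers $a_j$ decrease, so $\beta$ is bounded by (1). Then (3) contradicts $a_j>0$, unless $F$ contains every coordinate.

(b) Run phases $r=d,d-1,\dots,2$, each of $n$ sweeps. In phase $r$, keep upper halves in directions $1,\dots,r-1$ and lower halves in the others.

Coordinates $1,\dots,r$ are free at the start of the phase, and the first $r-1$ remain free. For $j\ge r$, the numbers $a_j$ are nondecreasing. By (1), $\beta$ is nondecreasing up to a constant factor. Let $\beta_0,\beta_1$ be its initial and final values in the phase. Initially $a_r\asymp1/\beta_0$, and finally $a_r\gtrsim n/\beta_1$ by (2). Applying (1) again,
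$$(\beta_1/\beta_0)^{r-1}\gtrsim n\beta_0/\beta_1,\qquad\text{so}\qquad\beta_1\gtrsim n^{1/r}\beta_0 .$$

Before the first phase, $\beta\asymp(\nu_1\cdots\nu_d)^{1/d}$. After the last, $\omega_1\asymp\beta/\nu_1$ has the claimed size.

The inequality $a_r\beta\gtrsim n$ persists after phase $r$, so finally $\nu_r^+w_r\lesssim b/n$ for all $r\ge2$. Keep the lower half of the next cut in direction $1$. At the upper corner of its bounding box, $G\le-b/2+O(b/n)<0$. This half is therefore a box, and we complete the sweep arbitrarily. ∎

**Proof of Lemma 3.** We use induction on $d$. The case $d=1$, with $H_0=0$, is the hypothesis on the product.

Suppose first that some $a_j(n)>2\Lambda n\max_t\mu(t)$. Then $a_j(t)$ always lies between $a_j(n)/2$ and $3a_j(n)/2$, and it is never the minimum. Delete this coordinate and apply the induction hypothesis with $3\Lambda$.

Otherwise, let $\alpha_1\le\dots\le\alpha_d$ be the final values, and put $g_r=(\alpha_1\cdots\alpha_r)^{1/r}$. For $r\ge2$, there is a last time $s$ with $\mu(s)\ge\alpha_r/(2\Lambda n)$. From then on, each coordinate moves by at most $\alpha_r/2$ in total. At time $s$, the coordinates that end at $\alpha_r,\dots,\alpha_d$ therefore have at least half their final values.

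Comparing the products at times $s$ and $n$ gives $\mu(s)\lesssim g_{r-1}$. Thus $\alpha_r\lesssim ng_{r-1}$, that is, $g_r\lesssim n^{1/r}g_{r-1}$. It follows that
$$\mu(0)\lesssim g_d\lesssim n^{H_d-1}\mu(n).$$

For the second claim, we may assume $a_j(n)<a_j(0)/2$. Until $a_j$ first drops below $a_j(0)/2$, we have $\mu^{d-1}a_j(0)\lesssim g_d^d$. Summing the increments gives $a_j(0)\lesssim n\,(g_d^d/a_j(0))^{1/(d-1)}$. Hence
$$a_j(0)\lesssim n^{1-1/d}g_d\lesssim n^{H_{d-1}}\mu(n).\qquad∎$$

## Appendix B. Logarithmic rates

We first convert long boxes into bounds on the resolution.

**Lemma 4.** *Suppose that, for every large $n$, some cell after $O(n)$ sweeps is a box with $\max_j\omega_j\gtrsim n^\gamma$. Then $\rho_K(m)\gtrsim m^{-1/d}(\log m)^\gamma$.*

*Proof.* Let $m=2^{ds}$ and $n=\lfloor\epsilon s\rfloor$. For a small constant $\epsilon$, the box appears within $s$ sweeps and, by Lemma 1, all its sides are $\gtrsim2^{-s/2}$. Let $x$ be its center. Cells of $\mathcal P_m$ outside the box are at distance $\gtrsim2^{-s/2}$ from $x$. Cells inside it arise by exact halving, so they have a width $\gtrsim s^\gamma2^{-s}$. Lemma 1 concludes. ∎

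**Proof of Theorem 1.** A convex body is the intersection of its supporting half-spaces at smooth points [11, Theorem 18.8]. Thus $k(K)=1$ exactly for boxes, which satisfy (A).

Let $k=k(K)\ge2$ be attained at $z$, and let $I$ be the support of the normal there. After reflections, its nonzero entries are positive. Fix $i\in I$. Near $z$, the body has the form $G(x)=x_i-f(x_{-i})\le0$, with $f$ concave and Lipschitz.

By continuity of gradients of convex functions, $\partial_jG\asymp1$ almost everywhere near $z$ for $j\in I$. By maximality of $k$, the other partial derivatives vanish almost everywhere there. Small cells near $z$ are therefore products of a box and a $k$-dimensional regular corner cell, and the two factors are split independently.

One such cell is not a box, since finitely many coordinate hyperplanes cannot cover a neighborhood of $z$ in $\partial K$. Apply both parts of Proposition 1 to its $k$-dimensional factor, and then Lemma 4. ∎

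**Proof of Theorem 2.** The first sweep cuts the ball into orthants. By symmetry, consider the positive one, with $G(x)=\sum_jx_j^p-1$.

*Step 1: One sweep.* Follow a branch for $1\le t\le n$, and put $v_j=(l_j+w_j)^{p-1}w_j$. Then $v_j\le(l_j+w_j)^p-l_j^p\le b$, and we may take $\nu_j^+w_j=pv_j$. We claim that
$$\left|\log\frac{\omega_j(t+1)}{\omega_j(t)}\right|\lesssim\frac{v_j(t)}{b(t)}.\tag{4}$$
If $v_j/b$ is below a small constant, $j$ cannot become free during the sweep, and Lemma 2 gives (4). Otherwise (4) follows from Lemma 1.

For $p=1$, take $\nu_j=1$. Then (4) gives $|a_j(t+1)-a_j(t)|\lesssim1/\beta(t)\le\mu(t)$. Consecutive values of $\mu$ are comparable, so Lemma 3 yields $\max_j\omega_j(n)\lesssim n^{H_d-1}$. The matching lower bound is Theorem 1. From now on, $p>1$.

*Step 2: The upper bound.* Put $\nu_j=(l_j(n)+w_j(n))^{p-1}$. Then $b\ge v_j\ge\nu_jw_j$, so again $1/\beta\le\mu$. Let $t_j\le n$ be the last time with $l_j=0$.

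For $t_j\le t<n$, Lemma 1 gives $l_j(t)+w_j(t)\le w_j(t_j)\lesssim l_j(t_j+1)$. Hence $v_j\lesssim\nu_jw_j$, and
$$|a_j(t+1)-a_j(t)|\lesssim1/\beta(t).\tag{5}$$
For $t<t_j$, only lower halves have been kept in direction $j$. Hence $\omega_j$ is nonincreasing, $v_j=w_j^p\lesssim2^{-pt}$, and
$$0\le\log\frac{a_j(t+1)}{a_j(t)}\lesssim\frac{2^{-(p-1)t}}{\beta(t)}.\tag{6}$$

To sum (6), let $s$ minimize $\beta$ over $[1,t]$. By (5) and (6),
$$a_j(1)\le a_j(s)+O(s/\beta(s))\lesssim s\,a_j(s).$$
So every $\omega_j(s)$ is $O(s)$. Since their product is $\asymp1$, each is also $\gtrsim s^{1-d}$.

Next, $b\gtrsim\min_jw_j$. Indeed, either $b\ge1/2$, or some $l_i^p\ge1/(2d)$ and then $b\ge v_i\gtrsim w_i$. Thus $\beta(t)\ge\beta(s)\gtrsim t^{1-d}$, and (6) is summable. We conclude that
$$\omega_j(t)\asymp1\quad\text{as long as }l_j(t)=0.\tag{7}$$

The sequences $\tilde a_j(t)=a_j(\max\{t,t_j\})$ are therefore comparable to $a_j(t)$. By (5), they satisfy the hypotheses of Lemma 3. Its second conclusion gives $\omega_j(n)\lesssim n^{H_{d-1}}$.

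*Step 3: The lower bound.* All coordinates of the orthant are free. Always keep upper halves in directions $2,\dots,d$. These stay free, and after one sweep they have $l_j\gtrsim1$.

In direction $1$, keep lower halves for $t_0=\lceil(p-1)^{-1}\log_2n\rceil$ sweeps, and upper halves afterwards. By (7), the first of these upper halves has $l_1\asymp l_1+w_1\asymp2^{-t_0}$. The cell is then $\nu$-regular with $\nu=(1/n,1,\dots,1)$, and $a_1\asymp n$.

While coordinate $1$ is not free, $a_1$ decreases, so $\beta\lesssim1$ by (1). By (3), this lasts $O(n)$ sweeps. Proposition 1(b) now gives a box with
$$\omega_1\gtrsim n^{H_d-1}\,n^{-1/d}\,n=n^{H_{d-1}},$$
and Lemma 4 completes the proof. ∎

## Appendix C. Planar bodies

**Proof of Theorem 3.** Let $C_t$ be a branch, with horizontal and vertical widths $w_t,h_t$, and put $R_t=w_t/h_t$. We show that $w_n\lesssim n^{3/2}2^{-n}$ for large $n$. The order of the two cuts plays no role, so the same bound holds for $h_n$.

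*Step 1: Reduction to flat cells.* A planar convex set contains the center of its bounding box. Shrinking $K$ about this center shows that $|C_t|\gtrsim\min(w_t,h_t)^2$. If $R_n\le n$, this already gives $w_n\lesssim n2^{-n}$.

Otherwise, let $t_0$ be the first time from which $R_t>n$ holds up to time $n$. Then $R_{t_0}\lesssim n$ by Lemma 1, and $h_{t_0}\lesssim1/n$.

*Step 2: One side of the boundary is negligible.* Write $K=\{f_-(x)\le y\le f_+(x)\}$, and let $K$ contain a disk of radius $\varrho$ centered at $o$. Every outer unit normal $\nu$ at a boundary point $q$ satisfies $\langle\nu,q-o\rangle\ge\varrho$. So the nearly horizontal parts of the upper and lower boundaries lie, respectively, at least $\varrho/2$ above and below $o$. After a reflection, we may assume that $|f_-'|\gtrsim1$ wherever its graph meets the horizontal strip of $C_{t_0}$.

For any later cell $C$, the bottom edge therefore spans the full width, except for $O(h)=O(w/n)$ at each end. Let $\tilde C$ be the downward closure of $C$ in its bounding box. Then $|\tilde C|\ge wh/2$ and $|\tilde C\setminus C|=O(wh/n)$. In particular,
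$$R_t\asymp(2^tw_t)^2\asymp(2^th_t)^{-2}.\tag{8}$$

Once a cell misses the graph of $f_+$, the set $\tilde C$ is a rectangle. Each later sweep multiplies $2^tw_t$ by at most $1+O(1/n)$, so $R_t$ grows by at most a constant factor. It remains to treat the times at which $C_t$ meets this graph. Fix a point $q$ of the graph in the last such cell.

*Step 3: Three kinds of sweeps.* Let $p_t$ be the highest point of $C_t$ that is horizontally closest to $q$. If $p_t\ne q$, then $p_t$ lies on the graph, say to the left of $q$. It moves towards $q$ as $t$ grows. By concavity, the absolute slope $s_t$ of the chord from $p_t$ to $q$ is nondecreasing. Once $p_t=q$, this remains so.

- *Shallow sweeps: $p_t=q$ or $s_tR_t\le1/n$.* Here $q$ is within $h_t/n$ of the top. Both halves of the $x$-cut meet the bottom edge, so this cut reduces the height by a factor no smaller than $1-O(1/n)$. Horizontal sections of $\tilde C$ are nonincreasing, so the $y$-median has relative height at most $1/2+O(1/n)$. The half containing $q$ is the upper one, by Lemma 1. Thus $2^th_t$ is multiplied by at least $1-O(1/n)$.

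- *Steep sweeps: $s_tR_t\ge n$.* Here $q$ is horizontally within $w_t/n$ of both $p_t$ and the right end of the cell. Vertical sections of $\tilde C$ are therefore nondecreasing, except on a final interval of length $O(w_t/n)$. The $x$-median has relative position at least $1/2-O(1/n)$, and the half containing $q$ is the right one. Thus $2^tw_t$ is multiplied by at most $1+O(1/n)$.

- *Intermediate sweeps: $1/n<s_tR_t<n$.*

*Putting everything together.* By (8), $R_t$ grows by at most a constant factor during a run of shallow sweeps or of steep sweeps. A steep sweep cannot be followed directly by a shallow one unless $p_t$ becomes $q$, because $s_t$ is nondecreasing and $R_t$ changes by a bounded factor. An interval without intermediate sweeps thus consists of at most three runs.

If $t'$ and $t''$ are the first and last intermediate sweeps, then
$$R_{t''}<n/s_{t''}\le n/s_{t'}<n^2R_{t'}.$$
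Altogether $R_n\lesssim n^2R_{t_0}\lesssim n^3$, and (8) concludes. ∎

## Appendix D. Polynomial rates

We use the Poincaré–Miranda theorem [12]: a continuous map from a box in $\mathbb R^r$ to $\mathbb R^r$ has a zero if each component has opposite signs on the corresponding pair of opposite faces.

In this appendix, the box of a cell is the one delimited by its cuts, which may be larger than its bounding box. All sets below have monotone marginal densities. Their medians are thus unique and depend continuously on the parameters, even when the sets are not convex.

### D.1. Proof of Proposition 2

*Step 1: A planar branch.* Start from the triangle $\{x+y\le0\}$ in the box $[-\frac12,\frac12]^2$, and keep the following halves.

| Sweep | 1 | 2 | 3 | 4 | later |
|---|---|---|---|---|---|
| $x$ | lower | upper | upper | upper | upper |
| $y$ | upper | upper | upper | lower | upper |

The first cut gives a trapezoid whose right and left heights have ratio $r=1/\sqrt2$. An upper $x$-half changes this ratio to $r\sqrt{2/(1+r^2)}$. For $r\ge1/3$, an upper $y$-half changes it to $(3r-1)/(3-r)$. To four decimals, the successive ratios are
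$$0.7071,\quad0.4890,\quad0.6213,\quad0.3632,\quad0.4828,\quad0.1781,\quad0.2479.$$

The fourth $y$-cut therefore acts on a trapezoid with $0.24<r<0.26$. Its upper half is a triangle. Its lower half retains the fraction
$$1-\sqrt{\frac{1+r}{2(1-r)}}\in\left(0,\tfrac18\right)$$
of the slanted side.

For a rectangle $B$, let $A_B(s)$ be the area of $\{(x,y)\in B:x+y+s\le0\}$. This function is $C^1$ in $B$ and $s$, and $-A_B'(0)$ is the horizontal extent of the slanted side. Put $\sigma_t=-A_{B_t}'(0)/A_{B_t}(0)>0$, where $B_t$ is the rectangle after $t$ sweeps. Since a sweep divides the area by $4$,
$$\sigma_4<\sigma_3/2.\tag{9}$$

By Proposition 1(a), both coordinates eventually become free again. One more sweep brings us to a time $N>4$ at which $B_N=[l_1,r_1]\times[l_2,r_2]$ satisfies
$$l_1+r_2>0,\qquad l_2+r_1>0.\tag{10}$$
These open conditions make the upper bounds of $B_N$ redundant within $\{x+y\le0\}$.

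*Step 2: A net gain.* Define
$$K(\varepsilon,\zeta,p)=\{x,y\ge-\tfrac12,\ \ \zeta-1\le z\le\zeta,\ \ x+y+\varepsilon z_+^p\le0\}.$$
Make the same choices in $x$ and $y$. In $z$, keep the lower half in sweep $4$ and the upper half otherwise. Let $I_t$ be the $z$-interval after $t$ sweeps, and put $\lambda_z=|I_N|$ and $\lambda=-(l_1+l_2)$.

For $\varepsilon=0$, we have $|I_t|=2^{-t}$. The right endpoint is $\zeta$ for $t\le3$ and $\zeta-\frac1{16}$ afterwards. Define $\zeta_0$ by $\zeta_0-\frac1{16}=2^{-N}\zeta_0$. For $\zeta=\zeta_0$, we get $I_N=2^{-N}I_0$, so every $I_t$ contains $0$ in its interior.

The mean $g_t$ of $z_+$ over these intervals doubles in every sweep except the fourth. By (9),
$$\Gamma:=\sum_{t=1}^N\sigma_t(g_t-g_{t-1})\ge\tfrac12\sigma_3g_3-\sigma_4g_3>0.$$

For general parameters, the $z$-cut of sweep $t$ satisfies
$$2\int_{I_t}A_{B_t}(\varepsilon z_+^p)\,dz=\int_{I_{t-1}}A_{B_t}(\varepsilon z_+^p)\,dz.$$
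As $(\varepsilon,\zeta,p)\to(0,\zeta_0,1)$, a first-order expansion gives $2|I_t|/|I_{t-1}|=1+\varepsilon\sigma_t(g_t-g_{t-1})+o(\varepsilon)$. Hence
$$\lambda_z=2^{-N}\bigl(1+\varepsilon\Gamma+o(\varepsilon)\bigr).\tag{11}$$

*Step 3: Closing the branch.* Consider the two functions
$$E(\zeta,p)=\max I_N-\zeta\lambda_z,\qquad F(\zeta,p)=\log\lambda-p\log\lambda_z.$$
For $\varepsilon=0$, they equal $(1-2^{-N})(\zeta-\zeta_0)$ and $(p-1)N\log2$.

Choose a small square $Q$ centered at $(\zeta_0,1)$, and then a small $\varepsilon>0$. We can ensure that (10) and $\lambda_z>2^{-N}$ hold throughout $Q$, and that $(E,F)$ satisfies the Poincaré–Miranda conditions strictly.

At any zero of $(E,F)$, we have $I_N=\lambda_zI_0$ and $\lambda=\lambda_z^p$. The map
$$\Phi(x,y,z)=\bigl(l_1+\lambda(x+\tfrac12),\ l_2+\lambda(y+\tfrac12),\ \lambda_zz\bigr)$$
then multiplies $x+y+\varepsilon z_+^p$ by $\lambda$. By (10), the cell after $N$ sweeps is exactly $\Phi(K)$.

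Comparing volumes gives $\lambda_z^{2p+1}=8^{-N}$. Since $\lambda_z>2^{-N}$, this forces $p>1$. Thus $K$ is convex, and the factors of $\Phi$ have the form claimed in (a).

Let $\Omega=\{x,y\ge-\frac12,\ z\in I_0\}$. Then $\Phi(\Omega)\subset\operatorname{int}\Omega$, so the fixed point $x^*\in K$ of $\Phi$ lies in $\operatorname{int}\Omega$. As $\Phi^j(K)=K\cap\Phi^j(\Omega)$, part (a) follows.

*Step 4: Coupling $M$ copies.* The zeros of $(E,F)$ form a compact subset of $\{p>1\}$. Choose $\tau\in(0,1)$ such that $p>1+2\tau$ at all of them.

Given $(\zeta_i,p_i)\in Q$ for $i\le M$, put $q_i=\max\{p_i-1,\tau\}$. Let $K$ be the closure of the set defined by $0<\xi\le1$ and, for every $i$,
$$x_i,y_i\ge-\tfrac12,\qquad\zeta_i-1\le z_i\le\zeta_i,\qquad x_i+y_i+\varepsilon(z_i)_+^{p_i}\xi^{-q_i}\le0.$$
Order the coordinates block by block, with $\xi$ last. Use the choices above in each block, and always keep the lower half in $\xi$. Let $[0,U]$ be the current $\xi$-interval, and let $\lambda_\xi$ be the value of $U$ after $N$ sweeps.

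We claim that, as $M\to\infty$, uniformly over $Q^M$ and $i$:

- $\lambda_\xi\ge1-O(1/M)$;
- the $3N$ cuts of block $i$ converge to those of $K(\varepsilon,\zeta_i,p_i)$.

Constants in this step do not depend on $M$.

We may take $Q$ and $\varepsilon$ in Step 3 so small that all boxes of the three-dimensional branches lie in the interior of a compact family $\mathcal N$ of boxes $B\times I$ with
$$A_B(s)\ge c,\quad-A_B'(s)\ge c\quad(0\le s\le2\varepsilon),\qquad0\in I,\quad\max I\ge c.$$
For a box in $\mathcal N$, the slice volume
$$V_i(\xi)=\int_IA_B\bigl(\varepsilon z_+^{p_i}\xi^{-q_i}\bigr)\,dz$$
is nondecreasing. Since $q_i\ge\tau$, it also satisfies $(\log V_i)'\ge c'>0$ on $[\frac12,1]$.

Proceed by induction over the cuts, assuming that all current boxes lie in $\mathcal N$ and that $U\ge3/4$. A product of at least $M-1$ of the functions $V_i$ is nondecreasing, with logarithmic derivative at least $c'(M-1)$ on $[\frac12,U]$. Under the corresponding probability measure on $(0,U]$, the mean of $U-\xi$ is therefore $O(1/M)$.

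A $\xi$-cut bisects the density $\prod_iV_i$. By Markov's inequality, it lowers $U$ by $O(1/M)$. There are only $N$ such cuts.

A cut in block $i$ bisects, on its current box, the density
$$(x,y,z)\mapsto\pi\{\xi:x+y+\varepsilon z_+^{p_i}\xi^{-q_i}\le0\},\qquad d\pi\propto\prod_{j\ne i}V_j(\xi)\,d\xi\ \text{ on }(0,U].$$
We have $\int(1-\xi)\,d\pi=O(1/M)$. So this density converges in $L^1$, uniformly, to the indicator obtained by setting $\xi=1$.

By compactness and continuity of medians, the error of block $i$ after the cut tends to zero with $1/M$ and with the previous error of that same block. Each block is cut only $3N$ times, so all errors tend to zero uniformly. In particular, the boxes remain in $\mathcal N$. This completes the induction and proves the claim.

*Putting everything together.* For each block, define $E_i$ and $F_i$ from its final box as in Step 3. The functions
$$E_i,\qquad F_i+q_i\log\lambda_\xi\qquad(i\le M)$$
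are continuous on $Q^M$. By the claim, they are uniformly close to $E(\zeta_i,p_i)$ and $F(\zeta_i,p_i)$. For large $M$, the Poincaré–Miranda theorem gives a common zero, and (10) holds in every block.

At this zero, each $(\zeta_i,p_i)$ is close to a zero of $(E,F)$, so $q_i=p_i-1$. The function $z_+^{p_i}\xi^{1-p_i}$ is the perspective of a convex function. Hence $K$ is a convex body.

Finally, $\lambda_i=\lambda_{z,i}^{p_i}\lambda_\xi^{-q_i}$. The blockwise maps of Step 3, together with $\xi\mapsto\lambda_\xi\xi$, therefore preserve all the curved constraints and send $K$ onto the cell after $N$ sweeps. This proves (b). ∎

### D.2. Proof of Theorem 4

Splitting commutes with $\Phi$, so in both parts of Proposition 2 the set $\Phi^j(K)$ is a cell after $jN$ sweeps. Taking a product with a cube does not affect the cuts in the original coordinates.

(a) Use the body of Proposition 2(a). Let $S$ be a cell after $n$ sweeps, and let $t=jN\le n$.

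If $S$ is not a descendant of $\Phi^j(K)$, its distance from $x^*$ is $\gtrsim2^{-(1+\kappa)t}$. Otherwise, Lemma 1 bounds its first two widths by $2^{-(1+\kappa)t-(n-t)/3}$. Since $|S|\asymp8^{-n}$, its third width is
$$\gtrsim2^{-(1-2\kappa)t-\frac73(n-t)}.$$

Choose $t=n/(1+\frac54\kappa)+O(1)$. Both bounds are then $\gtrsim2^{-(1-\delta)n}$, where $1-\delta=(1+\kappa)/(1+\frac54\kappa)$. Lemma 1 gives the same bound for the resolution. For $d>3$, take the product with a cube.

(b) For large $d$, take $M=\lfloor(d-1)/3\rfloor$ in Proposition 2(b), and add at most two interval factors. For $m=2^{djN}$,
$$D_K(m)\ge(1-C_0/M)^j\ge m^{-C/d^2}.$$
The remaining finitely many dimensions follow from $D_K(m)\gtrsim m^{-1/d}$ after increasing $C$. ∎

## Appendix E. Regret guarantees

**Proof of Corollary 1.** Let $x$ attain $\rho_K(m_T)$, and take
$$u_t(y)=1-\|y-x\|/\max\{1,\operatorname{diam}K\}\quad\text{for all }t.$$
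Every admissible strategy up to stage $T$ is a mixture of uniform distributions on cells of $\mathcal P_{m_T}$. Its regret is therefore $\gtrsim T\rho_K(m_T)$.

For the upper bound, view HEW as exponential weights on the $m_T$ cells of equal volume in $\mathcal P_{m_T}$. For nonnegative losses and nonincreasing learning rates, the standard inequality [13, proof of Theorem 3.1] gives
$$\sum_{t\le T}\bigl(\langle\hat\ell_t,X_t\rangle-\hat\ell_t(x)\bigr)\le\frac{\log m_T}{\eta_T}+\frac12\sum_{t\le T}\eta_t\langle\hat\ell_t^2,X_t\rangle .$$

Here $\langle\hat\ell_t,X_t\rangle=1-u_t(x_t)$ and $\mathbb E\langle\hat\ell_t^2,X_t\rangle\le m_t$. Also, $\mathbb E\hat\ell_t(x)$ is the mean of $1-u_t$ over the cell containing $x$, so it is at most $1-u_t(x)+D_K(m_t)$. Consequently,
$$T\rho_K(m_T)\lesssim\operatorname{Reg}_K(T)\lesssim T^{\frac{d+1}{d+2}}\log T+\sum_{t\le T}D_K(m_t).$$
The three claims follow from Theorems 2, 3 and 4(a), using $H_{d-1}\ge1$. ∎
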